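\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finding Small Cuts with a One-Bit Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brinkmeier showed that a monotone and consistent symmetric set function $d$ can be minimized with a
{\em lax oracle}, which reports only $\min\{\tau,d(S,T)\}$. We ask how much more the oracle may hide.
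For graphs with arbitrary nonnegative real weights, one bit per call suffices. If we are only told
whether the weight between two disjoint sets reaches a fixed threshold $\tau$, we can still find a cut
of weight less than $\tau$, or prove that none exists, in deterministic polynomial time. For the
connectivity functions of submodular functions, nothing more may be hidden: an oracle which confuses
any two values in $[0,\tau]$ has to be called $\Omega(2^n)$ times. We also settle the version in which two
given elements have to be separated. It is polynomial with the lax oracle for all submodular functions,
and exponential with one bit even for graphs.

\bigskip

\noindent
{\em Keywords:} symmetric set function, lax oracle, threshold query, minimum cut, submodular function
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n\geq 2$ elements. A {\em symmetric set function} $d$ has a real value $d(S,T)=d(T,S)$
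for any two disjoint subsets $S,T$ of $V$. Following Rizzi \cite{rizzi}, we call it {\em monotone} if it
does not decrease when an argument grows, and {\em consistent} if $d(S,R)\geq d(T,R)$ implies
$d(S,R\cup T)\geq d(S\cup R,T)$ for pairwise disjoint $R,S,T$. We are concerned with the two standard
examples of such functions.

\begin{example}\label{exp:graph}
A {\em weighting} $w$ of $V$ assigns a nonnegative real number $w(u,v)$ to each unordered pair of distinct
elements. It describes a weighted graph, and we put
$$ w(S,T)=\sum_{u\in S,\,v\in T} w(u,v). $$
\end{example}

\begin{example}\label{exp:submod}
The {\em connectivity function} of a submodular function $f\colon 2^V\to\mathbb{R}$ with $f(\emptyset)=0$ is
$$ c_f(S,T)=f(S)+f(T)-f(S\cup T). $$
If $f$ is half the cut function of a weighted graph, this is example \ref{exp:graph}.
\end{example}

Fix a threshold $\tau>0$. A set $X$ is {\em light} if $\emptyset\neq X\neq V$ and $d(X,V\setminus X)<\tau$.
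The {\em global problem} is to find a light set or to report that there is none. In the {\em local problem}
we are given two elements $s,t$, and only light sets with $s\in X$ and $t\notin X$ count.

The minimum cut algorithm of Nagamochi and Ibaraki \cite{ni} was extended to symmetric submodular
functions by Queyranne \cite{queyranne}, and to all monotone and consistent functions by Rizzi
\cite{rizzi}. Brinkmeier \cite{brinkmeier} noticed that it can do without the values above the threshold.
His algorithm solves the global problem with $O(n^3)$ calls of a {\em lax oracle}, which returns
$\min\{\tau,d(S,T)\}$. It does rely on the values below $\tau$, since these determine its {\em lax-back
orders}.

Are those values needed? To state the two problems, we only need the {\em bit oracle}, which tells whether
$d(S,T)\geq\tau$. We stress that $\tau$ is the same in all calls, since otherwise bisection would recover
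the values. The answer is given in the following table. The entry for graphs in the upper right corner is
our main result.

\begin{center}
\begin{tabular}{l|l|l}
 & lax oracle & bit oracle\\\hline
graphs, global & polynomial \cite{brinkmeier} & polynomial (thm.~\ref{thm:main})\\
graphs, local & polynomial (maximum flow) & $\Omega(2^n)$ calls (thm.~\ref{thm:graphlower})\\
submodular, global & polynomial \cite{brinkmeier} & $\Omega(2^n)$ calls (thm.~\ref{thm:coarse})\\
submodular, local & polynomial (thm.~\ref{thm:lax}) & $\Omega(2^n)$ calls (thm.~\ref{thm:graphlower})
\end{tabular}
\end{center}

The lower bound in the third row holds for every proper coarsening of the lax oracle. In this sense
Brinkmeier's oracle is the weakest possible one for example \ref{exp:submod}. The polynomial in the main
result depends on $n$ alone, but its degree is very large, and we do not propose the algorithm for
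practical use.

Minimum cuts of hidden graphs have been studied for several other oracles. With exact cut values,
$\tilde O(n)$ calls suffice for a randomized algorithm, as shown by Rubinstein, Schramm and Weinberg
\cite{rsw} for simple graphs and by Mukhopadhyay and Nanongkai \cite{mn} for weighted ones. Closest to our
work is the oracle of Cohen-Addad et al.\ \cite{comparison}, which compares two cuts. Fox and Woodruff
\cite{fw} recently proved that $O(n^3)$ comparisons suffice for every symmetric submodular function. Their
algorithm cannot be run with the bit oracle, which is unable to compare two cuts above the threshold, and
the third row of the table shows that their theorem has no analogue for it. If all edges weigh at least
$\tau$, the bit oracle is the bipartite independent set oracle of Beame et al.\ \cite{bis}. If all edges
have the same weight, the calls at a single vertex are threshold group tests in the sense of Damaschke
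\cite{damaschke}. To our knowledge, cuts in graphs with arbitrary weights have not been considered for
this oracle.

The weights are the difficulty. Suppose that $v$ has $k$ edges of weight $(\tau-\eta)/k$ and one of weight
$\eta$. However small $\eta>0$ is, the calls $(\{v\},T)$ are answered as if all $k+1$ edges had the weight
$\tau/(k+1)$. Every vertex may have such an edge, and a light cut may contain all of them.

Our algorithm therefore works with a guess $g$ for the unknown weighting $w$. Section \ref{sec:models}
describes polynomially many tests, and shows what they reveal about $w$ if $g$ passes them. In section
\ref{sec:contraction} we deduce that there is a set which a light cut can split in only few ways, and only
at a cost. Section \ref{sec:algorithm} turns this into a search tree of polynomial size, and uses failed
tests to improve the guess. The last step is the ellipsoid method, as applied to the learning of
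halfspaces by Maass and Tur\'an \cite{mt} and to comparison oracles in \cite{comparison}. The idea of
looking for the cut among the nearly minimum cuts of an approximating graph occurs in \cite{rsw}.
Section \ref{sec:limits} proves the remaining entries of the table.

\section{Models}\label{sec:models}

Up to the end of section \ref{sec:algorithm} we consider weightings, and scale them so that $\tau=1$. The
word {\em light} always refers to the unknown weighting $w$. We write $v$ for $\{v\}$.

Two weightings $g$ and $w$ {\em agree} on a pair $(S,T)$ of disjoint sets if $g(S,T)$ and $w(S,T)$ are
both at least $1$, or both less than $1$. If $g$ is known, one call of the bit oracle decides this.

The {\em test pairs} of $g$ are obtained as follows. Choose disjoint sets $S$ and $U$ with at most $19$
elements each. Sort the remaining elements $u$ by nondecreasing $g(S,u)$, breaking ties by a fixed rule.
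Let $I$ be a union of at most two intervals of this sequence. Then $(S,I)$ and $(S,U\cup I)$ are test
pairs. Empty sets are allowed, so $(S,U)$ and $(v,V\setminus v)$ are among them. There are $O(n^{42})$
test pairs. We call $g$ a {\em model} of $w$ if $g$ and $w$ agree on all of them.

The first lemma uses the oracle as a pair of scales, with elements of small weight as counterweights.

\begin{lemma}\label{lem:scales}
Let $g$ be a model of $w$, let $S,U$ be disjoint sets with at most $19$ elements each, and let
$0<\gamma<1$. Assume that
$$ F=\{u\in V\setminus(S\cup U)\mid g(S,u)\leq\gamma\} \quad\text{satisfies}\quad g(S,F)\geq 1+\gamma. $$
\begin{enumerate}
\item If $g(S,U)\leq 1$, then $w(S,U)\geq g(S,U)-2\gamma$.
\item If $g(S,U)\leq 1-\gamma$, then $w(S,U)\leq g(S,U)+2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $F$ is an initial segment $u_1,\dots,u_k$ of the sorted sequence belonging to $S$ and $U$. Put
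$M=g(S,F)$ and $\rho=w(S,F)/M$. We draw subsets of $F$ by a variant of systematic sampling \cite{madow}.
Place $u_i$ at the point $p_i=\sum_{j<i}g(S,u_j)$ of the circle $\mathbb{R}/M\mathbb{Z}$. Given
$0\leq\ell\leq M$, choose $\theta$ uniformly on the circle, and let $I$ consist of the elements placed in
the arc $[\theta,\theta+\ell)$. Then $I$ is a union of at most two intervals, so $g$ and $w$ agree on
$(S,I)$ and on $(S,U\cup I)$.

Every element of $F$ lies in $I$ with probability $\ell/M$. Let $\delta(p)\in[0,\gamma)$ be the distance
from a point $p$ to the first $p_i$ at or after it. Then
$g(S,I)=\ell-\delta(\theta)+\delta(\theta+\ell)$. Hence
$$ \mathbb{E}\,w(S,I)=\rho\ell \quad\text{and always}\quad \ell-\gamma<g(S,I)<\ell+\gamma. $$
For $\ell=1-\gamma$ we always have $g(S,I)<1$, and thus $w(S,I)<1$. For $\ell=1+\gamma$ we always have
$w(S,I)\geq1$. Taking expectations gives
$$ \frac1{1+\gamma}\leq\rho\leq\frac1{1-\gamma}. $$

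Now write $x=g(S,U)$ and $y=w(S,U)$. If $x\leq1$, take $\ell=1-x+\gamma$. Then always
$g(S,U\cup I)>1$, so $y+\rho\ell\geq1$ and
$$ y\geq 1-\frac{1-x+\gamma}{1-\gamma}=\frac{x-2\gamma}{1-\gamma}. $$
Together with $y\geq0$, this proves the first part. If $x\leq1-\gamma$, take $\ell=1-x-\gamma$. Then
always $g(S,U\cup I)<1$, so $y+\rho\ell\leq1$ and
\[ y\leq 1-\frac{1-x-\gamma}{1+\gamma}=\frac{x+2\gamma}{1+\gamma}\leq x+2\gamma. \qedhere \]
\end{proof}

A model may overestimate a light cut. At a single element, however, the damage is bounded.

\begin{lemma}\label{lem:star}
Let $g$ be a model of $w$ and $X$ a light set. Then $g(v,V\setminus X)<6$ for every $v\in X$.
\end{lemma}
\begin{proof}
Every set $U\subseteq V\setminus X$ has $w(v,U)<1$. If $|U|\leq4$, then $(v,U)$ is a test pair, and so
$g(v,U)<1$.

Write $V\setminus X=\{y_1,\dots,y_k\}$, such that the numbers $a_i=g(v,y_i)$ are nonincreasing. We may
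assume that their sum is at least $2$. Let $j$ be the largest index with $a_j+\dots+a_k\geq2$, and put
$\gamma=a_j$. Then $0<\gamma<1$ and $a_j+\dots+a_k<3$.

Divide $y_1,\dots,y_{j-1}$ into groups of four and a remainder of at most three elements. The remainder
contributes less than $1$. For a group $U$ we have $4\gamma\leq g(v,U)<1$. Lemma \ref{lem:scales} applies
with $S=v$, since $F$ contains $y_j,\dots,y_k$, and yields $w(v,U)\geq g(v,U)/2$. So the groups together
contribute at most $2w(v,V\setminus X)<2$, and the total is less than $3+1+2$.
\end{proof}

\section{Contraction and Models}\label{sec:contraction}

A lax-back order provides two elements which can be identified without losing a light set, unless it
exhibits a light set itself. A model provides something weaker, namely a set for which we can list the
ways in which the identification may go wrong.

In this section let $g$ be a rational model of $w$, and let $W\subseteq V$ satisfy
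\begin{equation}\label{eq:W}
|W|\geq3,\qquad |V\setminus W|\leq2,\qquad \text{no singleton in $W$ is light.}
\end{equation}
In particular, $g(v,V\setminus v)\geq1$ for all $v\in W$. Put $\eps=1/400$. Two distinct elements $u,v$
are {\em close} if
$$ g(u,v)+\sum_{z\neq u,v}\min\{g(u,z),g(v,z)\}\geq\eps. $$
We first treat the case that there are no close elements. Then a fixed set of three elements supplies
the counterweights for all measurements, and no other element interferes with them. This is the step
which exposes the nearly weightless edges mentioned in the introduction.

\begin{lemma}\label{lem:subgraph}
Assume that no two elements of $W$ are close. Then one can compute from $g$, in polynomial time, a
nonempty set $R'\subseteq W$ and a weighting $h\leq g$ of $R'$ such that
\begin{enumerate}
\item $h(v,R'\setminus v)\geq2/5$ for every $v\in R'$, and
\item $h(R'\cap X,R'\setminus X)<7$ for every light set $X$.
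\end{enumerate}
\end{lemma}
\begin{proof}
For each $p\in V\setminus W$, at most one $v\in W$ has $g(v,p)\geq\eps$, since two such elements would be
close. Delete these at most two elements from $W$, and call the remaining nonempty set $R$. Every pair
meeting $R$ has $g$-weight less than $\eps$, and $|V\setminus R|\leq4$. Hence
$g(v,R\setminus v)\geq1-4\eps$ for $v\in R$. In particular, $|R|>396$.

For $v\in R$ let $\omega_v$ be the largest number such that the weights $g(v,u)\geq\omega_v$ with
$u\in R\setminus v$ sum to at least $1/2$. Then $0<\omega_v<\eps$. The weights larger than $\omega_v$ sum to
less than $1/2$, so
\begin{equation}\label{eq:fine}
g\bigl(v,\{u\in R\setminus v\mid g(v,u)\leq\omega_v\}\bigr)\geq 1/2-4\eps.
\end{equation}
Let $Z$ consist of three elements of $R$ with the smallest values $\omega_v$, and put
$\omega=\max_{z\in Z}\omega_z$ and $R'=R\setminus Z$. For $u,v\in R'$ define $h(u,v)=g(u,v)$ if
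$g(u,v)\geq\omega$, and $h(u,v)=0$ otherwise. Every $v\in R'$ has $\omega_v\geq\omega$, and therefore
$h(v,R'\setminus v)\geq1/2-3\eps$. This proves the first part.

Next we show that
\begin{equation}\label{eq:measure}
|w(S,U)-g(S,U)|\leq4\omega
\end{equation}
whenever $Z\subseteq S\subseteq R$, $U\subseteq R\setminus S$, $|S|\leq19$ and $|U|\leq16$. We use lemma
\ref{lem:scales} with $\gamma=2\omega$. We have $g(S,U)\leq304\eps<1-\gamma$, so it remains to bound
$g(S,F)$. For $z\in Z$ let
$$ F_z=\{u\in R\setminus(S\cup U)\mid g(S\setminus z,u)\leq g(z,u)\leq\omega\}\subseteq F. $$
Consider the elements which are counted in (\ref{eq:fine}) for $v=z$, but are not in $F_z$. At most $34$
of them lie in $S\cup U$, and these contribute at most $34\eps$. Each other one satisfies
$$ g(z,u)=\min\{g(z,u),g(S\setminus z,u)\}\leq\sum_{v\in S\setminus z}\min\{g(z,u),g(v,u)\}. $$
As $z$ is not close to any element of $S\setminus z$, they contribute at most $18\eps$ together. Thus
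$g(z,F_z)\geq1/2-56\eps=0.36$, and
$$ g(S,F)\geq\sum_{z\in Z}g(z,F_z)\geq1.08>1+\gamma. $$
This proves (\ref{eq:measure}).

Now let $A,U\subseteq R'$ be disjoint sets with at most $16$ elements each. Applying (\ref{eq:measure}) to
$S=Z\cup A$ and to $S=Z$, we obtain
\begin{equation}\label{eq:rectangle}
w(A,U)=w(Z\cup A,U)-w(Z,U)\geq g(A,U)-8\omega.
\end{equation}

Finally let $X$ be light. List the pairs $(x,y)$ with $x\in R'\cap X$, $y\in R'\setminus X$ and
$h(x,y)>0$, such that pairs with the same $x$ are consecutive. Cut the list into blocks of $16$ consecutive
pairs and a remainder of at most $15$ pairs. The remainder has $h$-weight less than $1$. For a block $B$
let $h(B)$ be its weight, and let $A_B$ and $U_B$ be the sets of its first and second entries. Since
$g(A_B,U_B)\geq h(B)\geq16\omega$, inequality (\ref{eq:rectangle}) gives $w(A_B,U_B)\geq h(B)/2$.

Any pair $(x,y)$ lies in at most three of the sets $A_B\times U_B$. Indeed, the blocks with $x\in A_B$ are
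consecutive. Apart from the first and the last one, they have $A_B=\{x\}$ and pairwise disjoint sets
$U_B$. Therefore
$$ \sum_B h(B)\leq2\sum_B w(A_B,U_B)\leq6\,w(X,V\setminus X)<6, $$
which proves the second part.
\end{proof}

We need two known facts about a graph with at most $n$ vertices, rational weights and minimum cut
$\lambda>0$. For a fixed integer $\alpha\geq1$ it has $O(n^{2\alpha})$ cuts of weight at most
$\alpha\lambda$ (Karger and Stein \cite{ks}). Moreover, its cuts can be listed by increasing weight, with
polynomial time per cut (Vazirani and Yannakakis \cite{vy}). We say that $X$ {\em splits} a set $K$ if
both $K\cap X$ and $K\setminus X$ are nonempty.

\begin{lemma}\label{lem:branch}
One can compute from $g$, in polynomial time, a set $K\subseteq W$ with $|K|\geq2$ and a list $\cL$ of
$O(n^{70})$ subsets of $K$, such that every light set $X$ which splits $K$ satisfies
$$ K\cap X\in\cL \quad\text{and}\quad g(K\cap X,V\setminus X)+g(K\setminus X,X)\geq\eps. $$
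\end{lemma}
\begin{proof}
If $W$ contains close elements $u$ and $v$, take $K=\{u,v\}$ and $\cL=\{\{u\},\{v\}\}$. If $X$ splits $K$,
it separates every other element $z$ from one of $u$ and $v$. So the inequality follows from the
definition of closeness.

Otherwise take $R'$ and $h$ from lemma \ref{lem:subgraph}. Starting with the single part $R'$, divide a
part into two as long as this is possible with $h$-weight less than $1/5$ between the two pieces. There
are at most $|R'|-1$ divisions, while the total weight of $h$ is at least $|R'|/5$. Hence some final part
$K$ has at least two elements, and the restriction of $h$ to $K$ has minimum cut at least $1/5$. Since
$h\leq g$, this gives the inequality.

Let $\cL$ consist of all $A$ with $\emptyset\neq A\subsetneq K$ and $h(A,K\setminus A)<7$. These cuts are
within a factor $35$ of the minimum, so the two facts above apply. By lemma \ref{lem:subgraph}, the list
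contains $K\cap X$ for every light set $X$ which splits $K$.
\end{proof}

\section{Finding a Light Set}\label{sec:algorithm}

\subsection{Searching with a Guess}

Let $g$ be any rational weighting of $V$. A {\em counterexample} is a pair of disjoint sets on which $g$ and
$w$ do not agree. For a partition $\cV$ of $V$, let $g_\cV$ and $w_\cV$ be the induced weightings of the set
of classes. The bit oracle for $w$ also serves for $w_\cV$.

Algorithm \ref{alg:search} maintains a partition of $V$ into a family $\cW$ of classes and two further sets
$P$ and $Q$, which may be empty. The sets $P$ and $Q$ are assumed to lie on opposite sides of the cut we
are looking for. In each step, the classes found by lemma \ref{lem:branch} are either joined, or
distributed to $P$ and $Q$. The counter $j$ records the number of distributions. In the first call,
$P=Q=\emptyset$, $j=0$, and $\cW$ consists of all singletons. The instruction {\bf stop} ends the whole
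recursion.

\begin{algorithm}[t]
\caption{Search$(P,Q,\cW,j)$}\label{alg:search}
\KwIn{A rational weighting $g$ and the bit oracle for $w$}
\KwOut{A counterexample, a light set, or nothing}
\BlankLine
$\cV:=\cW\cup(\{P,Q\}\setminus\{\emptyset\})$\;
\ForAll{test pairs $(\cS,\cT)$ of $g_\cV$}{
  \If{$g$ and $w$ do not agree on $(\bigcup\cS,\bigcup\cT)$}{{\bf stop} with this counterexample\;}
}
\eIf{$|\cW|\leq2$}{
  \If{some union of classes of $\cV$ is light}{{\bf stop} with this set\;}
}{
  \If{some class of $\cW$ is light}{{\bf stop} with this set\;}
  Compute $\cK\subseteq\cW$ and $\cL$ from $g_\cV$ by lemma \ref{lem:branch}\;
  Search$\bigl(P,Q,(\cW\setminus\cK)\cup\{\bigcup\cK\},j\bigr)$\;
  \If{$j<12/\eps$}{
    \ForAll{$\cA\in\cL$}{
      Search$\bigl(P\cup\bigcup\cA,\ Q\cup\bigcup(\cK\setminus\cA),\ \cW\setminus\cK,\ j+1\bigr)$\;
    }
  }
}
\end{algorithm}

\begin{lemma}\label{lem:search}
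Algorithm \ref{alg:search} runs in time polynomial in $n$ and the encoding length of $g$. If it finishes
without a counterexample and without a light set, then no light set exists.
\end{lemma}
\begin{proof}
Whenever lemma \ref{lem:branch} is used, the preceding lines have verified that $g_\cV$ is a model of
$w_\cV$ and that $\cW$ satisfies (\ref{eq:W}). Each call takes polynomial time, apart from its recursive
calls. Since $|\cW|$ decreases, the depth of the recursion is at most $n$. On each path there are at most
$12/\eps=4800$ distributions. A call is determined by its depth and by the positions and choices of these
distributions. Hence there are at most $(n+1)(1+nL)^{4800}$ calls, where $L=O(n^{70})$ bounds the length of
the lists.

Now suppose that $X$ is light, but the algorithm never executes {\bf stop}. Put $Y=V\setminus X$. Consider
the calls in which $X$ splits no class of $\cW$ and
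\begin{equation*}
\tag{$\ast$} P\subseteq X,\qquad Q\subseteq Y,\qquad g(P,Y)+g(Q,X)\geq j\eps.
\end{equation*}
The first call is of this kind. Choose one for which $|\cW|$ is smallest.

In this call $X$ and $Y$ are unions of classes of $\cV$, and so they define light sets of $w_\cV$. We have
$|\cW|\geq3$, because otherwise a light set would be found. Moreover, $g_\cV$ is a model of $w_\cV$. The
sets $P$ and $Q$ are empty or {\em single elements} of $\cV$, however many elements of $V$ they contain. Thus
lemma \ref{lem:star} gives $g(P,Y)<6$ and $g(Q,X)<6$. By ($\ast$) we get $j<12/\eps$, so all recursive calls
are made.

If $X$ does not split $\bigcup\cK$, the call which joins $\cK$ is again of the above kind. Otherwise, by
lemma \ref{lem:branch}, the classes of $\cK$ contained in $X$ form a member $\cA$ of $\cL$. By the same
lemma, the corresponding distribution increases $g(P,Y)+g(Q,X)$ by at least $\eps$, so this call is of the
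above kind. In both cases $|\cW|$ has decreased, a contradiction.
\end{proof}

\subsection{Improving the Guess}

It remains to bound the number of counterexamples. We regard weightings as points of $\mathbb{R}^N$,
where $N=\binom n2$. Although $w$ has arbitrary real entries, the usual argument for threshold functions
shows that many weightings give the same answers.

\begin{lemma}\label{lem:cube}
There is a closed cube $C\subseteq[0,2]^N$ of side length $1/(2N(N+1)!)$, all of whose points agree with
$w$ on every pair of disjoint sets.
\end{lemma}
\begin{proof}
Consider the linear program which maximizes $\sigma$ over $(g,\sigma)\in[0,1]^{N+1}$, subject to
$$ g(S,T)\geq1\ \text{ if } w(S,T)\geq1, \qquad g(S,T)+\sigma\leq1\ \text{ if } w(S,T)<1. $$
The weighting $\min\{1,w(u,v)\}$ is feasible together with some $\sigma>0$. Take an optimal vertex
$(g,\sigma)$. All coefficients are $0$ or $1$, so Cramer's rule gives $\sigma\geq1/(N+1)!$. Increasing each
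coordinate of $g$ by at most $\sigma/(2N)$ increases each value $g(S,T)$ by at most $\sigma/2$, and hence
preserves the agreement.
\end{proof}

We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{gls}. Let
$C\subseteq[0,2]^N$ be an unknown closed convex set of volume at least $2^{-b}$. The method proposes
rational points, one at a time. It continues as long as each proposal $g$ is answered by a vector
$c\in\{-1,0,1\}^N$ with $c\cdot g'<c\cdot g$ for all $g'\in C$. Then the number of proposals, their encoding
lengths and the time to compute them are bounded by a polynomial in $N$ and $b$.

For the cube of lemma \ref{lem:cube} we may take $b$ polynomial in $n$. If a proposal $g$ has a negative
coordinate, we answer with the negative of the corresponding unit vector. Otherwise we run algorithm
\ref{alg:search}. Suppose that it returns a counterexample $(S,T)$. If $g(S,T)\geq1$, then
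$g'(S,T)<1\leq g(S,T)$ for all $g'\in C$, and we answer with the incidence vector of the pairs between $S$
and $T$. If $g(S,T)<1$, we answer with its negative. So after polynomially many proposals, algorithm
\ref{alg:search} ends without a counterexample. By lemma \ref{lem:search}, it has then solved the problem.
We have proved the following result.

\begin{theorem}\label{thm:main}
Let a graph on $n$ vertices with nonnegative real weights be given by its bit oracle for one fixed
threshold $\tau>0$. There is a deterministic algorithm which finds a cut of weight less than $\tau$, or
reports correctly that there is none. Its running time and its number of oracle calls are bounded by a
polynomial in $n$.
\end{theorem}

Hereditary constraints can be added by the device of Goemans and Soto \cite{gs}, who collect all
infeasible classes in one.

\begin{corollary}
Let $\cI$ be a family of sets which is closed under taking subsets and is given by a membership oracle.
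Under the assumptions of theorem \ref{thm:main}, one can find a light set in $\cI$, or report that there is
none, in deterministic polynomial time.
\end{corollary}
\begin{proof}
At the beginning of each call, move all classes of $\cW$ which are not in $\cI$ into $Q$. Accept only light
sets belonging to $\cI$. In the proof of lemma \ref{lem:search}, take $X\in\cI$. A moved class is neither
split by $X$ nor contained in it. Hence it lies in $Y$, and ($\ast$) is preserved. The classes remaining in
$\cW$ belong to $\cI$, so (\ref{eq:W}) is verified as before. The rest of the proof is unchanged.
\end{proof}

\section{Limits of Lax Oracles}\label{sec:limits}

\subsection{Lower Bounds}

All our lower bounds rest on the following standard observation. They hold for randomized algorithms which
are correct with probability at least $2/3$.

\begin{lemma}\label{lem:needle}
Suppose that $d_0$ has no solution, that each of $d_1,\dots,d_m$ has one, and that every oracle call
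distinguishes at most one of $d_1,\dots,d_m$ from $d_0$. Then every algorithm makes at least $m/3$ calls in
expectation on $d_0$.
\end{lemma}
\begin{proof}
The algorithm reports that there is no solution with probability at least $2/3$ on $d_0$, and at most $1/3$
on $d_i$. With the same random bits, the two runs coincide until a call distinguishes the functions. So the
run on $d_0$ contains such a call with probability at least $1/3$. Now sum over $i$.
\end{proof}

Let $\psi$ be any map defined on $[0,\tau]$. The {\em $\psi$-oracle} for a nonnegative function $d$ returns
$\psi(\min\{\tau,d(S,T)\})$. If $\psi$ is injective, it carries the same information as the lax oracle.

\begin{theorem}\label{thm:coarse}
If $\psi$ is not injective, the global problem for connectivity functions of submodular functions requires
at least $(2^{n-1}-1)/3$ calls of the $\psi$-oracle.
\end{theorem}
\begin{proof}
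Let $\psi(a)=\psi(b)$ with $0\leq a<b\leq\tau$. Write $[\,\cdot\,]$ for the truth value of a statement. The
functions $[S\neq\emptyset]$ and $-[E\subseteq S]$, for $E\neq\emptyset$, are submodular and vanish on the
empty set. For each of the $2^{n-1}-1$ partitions of $V$ into nonempty sets $X$ and $Y$, put
\begin{align*}
f_0(S)&=a[S\neq\emptyset]-(\tau-a)[S=V],\\
f_{X,Y}(S)&=a[S\neq\emptyset]-(\tau-b)[S=V]-(b-a)\bigl([X\subseteq S]+[Y\subseteq S]\bigr).
\end{align*}
The connectivity functions vanish if an argument is empty. For nonempty disjoint $S,T$ we have
\begin{align*}
c_{f_0}(S,T)&=a+(\tau-a)[S\cup T=V],\\
c_{f_{X,Y}}(S,T)&=a+(\tau-b)[S\cup T=V]+(b-a)k,
\end{align*}
where $k$ counts those of the sets $X,Y$ which are contained in $S\cup T$ and meet both $S$ and $T$.

If $S\cup T\neq V$, then $k\leq1$, so both values lie in $\{a,b\}$. If $S\cup T=V$, the first value is $\tau$
and the second one is $\tau+(k-1)(b-a)$. The latter is less than $\tau$ exactly if $\{S,T\}=\{X,Y\}$. Hence
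lemma \ref{lem:needle} applies.
\end{proof}

For the bit oracle, $f$ can even be the cut function of a hypergraph with at most three edges. An edge
meeting both $S$ and $T$ contributes its weight to $c_f(S,T)$, and twice its weight if it is contained in
$S\cup T$. Other edges contribute nothing. Compare the single edge $V$ of weight $\tau/2$ with the edges
$V,X,Y$ of weights $3\tau/7,\tau/7,\tau/7$. If $S\cup T\neq V$, both values are at most $6\tau/7$. On
bipartitions, the answers differ only for $\{X,Y\}$.

For graphs the single bit has a price, too.

\begin{theorem}\label{thm:graphlower}
For weighted graphs on $n\geq3$ vertices, the global problem requires at least $\binom n2/3$ calls of the bit
oracle, and the local problem requires at least $2^{n-2}/3$ calls.
\end{theorem}
\begin{proof}
Let $\tau=1$. For the global problem, let $d_0$ be a cycle with all weights $1/2$. For any two of its edges,
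give these the weight $2/5$ and all others the weight $3/5$. This creates a light set. It changes the answer
to $(S,T)$ only if the edges between $S$ and $T$ are exactly the two chosen ones. Now apply lemma
\ref{lem:needle}.

For the local problem, put $m=n-2$. Let $d_0$ consist of $m$ paths of length two from $s$ to $t$, with all
weights $1/m$. Each of the $2^m$ cuts between $s$ and $t$ has $m$ edges and weight $1$. Choose one such cut.
Lower its edges to $1/m-1/m^3$, and raise the other edges to $1/m+1/m^2$. The chosen cut becomes light. Fewer
than $m$ edges still weigh at most $1-1/m^2$. Any $m$ or more edges, one of which is raised, weigh at least
$1+1/m^2-(m-1)/m^3>1$. So the answer to $(S,T)$ changes only if the edges between $S$ and $T$ are exactly
those of the chosen cut. Different cuts have different edge sets, and lemma \ref{lem:needle} applies again.
\end{proof}

\subsection{The Local Problem with a Lax Oracle}

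We finally show that, for submodular functions, the values above the threshold can be reconstructed wherever
they matter. We use one result of Brinkmeier \cite[Corollary 2.4]{brinkmeier}. For a monotone and consistent
function $d$ on a set $W$ of $k\geq2$ elements, $O(k^2)$ calls of the lax oracle yield a lax-back order
$v_1,\dots,v_k$. If $d(v_k,W\setminus v_k)\geq\tau$, then every bipartition of $W$ separating $v_{k-1}$ and
$v_k$ has value at least $\tau$.

\begin{lemma}\label{lem:simulate}
Let $d=c_f$ be as in example \ref{exp:submod}. With $O(n^3)$ calls of the lax oracle, one can construct a
partition $\cV$ of $V$ such that every light set is a union of classes. Afterwards the exact value $d(S,T)$ of
any two disjoint unions of classes can be computed with $O(n)$ calls.
\end{lemma}
\begin{proof}
Start with the partition into singletons. In each round put $\cW=\cV$, and repeatedly remove from $\cW$ a
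class $U$ with $d(U,\bigcup\cW\setminus U)<\tau$.

Suppose that this gets stuck with $\cW\neq\emptyset$. Then $|\cW|\geq2$, because $d(U,\emptyset)=0$. Compute a
lax-back order for the function induced on $\cW$. Its last class could not be removed. By the quoted result
and monotonicity, no light set separates its last two classes. Join them and begin a new round. There are at
most $n$ rounds, each with $O(n^2)$ calls.

In the last round all classes are removed. Number them $U_1,\dots,U_k$ in reverse order of removal, and put
$V_i=U_1\cup\dots\cup U_i$ and $V_0=\emptyset$. Then $d(U_i,V_{i-1})<\tau$ for all $i$. For a union $S$ of
classes, consider the telescoping sum
$$ e(S)=\sum_{U_i\subseteq S}d(U_i,S\cap V_{i-1})=\sum_{U_i\subseteq S}f(U_i)-f(S). $$
By monotonicity, each term of the first sum is less than $\tau$, so the lax oracle returns it exactly. Finally,
$d(S,T)=e(S\cup T)-e(S)-e(T)$.
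\end{proof}

\begin{theorem}\label{thm:lax}
For connectivity functions of submodular functions, the local problem can be solved with polynomially many
calls of the lax oracle and arithmetic operations.
\end{theorem}
\begin{proof}
Apply lemma \ref{lem:simulate}. If $s$ and $t$ lie in the same class, no light set separates them. Otherwise
minimize the submodular function $d(S,V\setminus S)=f(S)+f(V\setminus S)-f(V)$ over the unions of classes which
contain $s$ but not $t$, and compare the minimum with $\tau$. Its exact values are available, so a strongly
polynomial algorithm for submodular function minimization, such as Schrijver's \cite{schrijver}, can be used.
\end{proof}

\section{Conclusion}

For submodular functions, the lax oracle hides exactly what may be hidden. It suffices for the global and the
local problem, and the loss of any further distinction between values makes the global problem exponential.
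For weighted graphs, the global problem stays polynomial even with one bit per call, while the local problem
does not.

Two questions remain open.
\begin{itemize}
\item We have not determined the number of bit calls needed for graphs. Our lower bound is quadratic, and the
exponent in our upper bound, which we made no attempt to optimize, is far larger.
\item For a hypergraph one may also let $d(S,T)$ be the weight of the edges meeting both $S$ and $T$. This is
not the connectivity function of the cut function, so the example following theorem \ref{thm:coarse} does not
apply. Neither does lemma \ref{lem:scales}, which needs additivity. We do not know whether one bit suffices in
this case.
\end{itemize}

\end{document}
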